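# Meta-Optimization Is Convex in the Long Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-optimization, introduced by Chen and Hazan, is the task of matching the cumulative cost of the best optimizer in hindsight over a sequence of problems. This cost is nonconvex in the hyperparameters, which has led to guarantees for relaxations and surrogates of it. We ask how nonconvex it is.

For preconditioned gradient descent with momentum on quadratics, the nonconvexity comes entirely from the choice of coordinates and from stopping the episode. After one change of variables, the same for all problems, the infinite-horizon cost is jointly convex in the preconditioner and the momentum. Every finite run, even a divergent one, provides a global affine lower bound on this cost.

Consequently, on $N$ adversarially chosen quadratics with episodes of at least logarithmic length, an efficient algorithm has meta-regret $O(d\log N)$ against the actual trajectories of the best stable preconditioner and momentum. We prove a matching lower bound for hyperparameter tuning algorithms. We also characterize the weightings of the iterates for which learning a preconditioner is convex.

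## 1. Introduction.

Tuning an optimizer means minimizing the cost of a long trajectory over the parameters that generate it. Even for a quadratic objective, this cost is a polynomial of high degree in the preconditioner and the momentum.

Chen and Hazan [3] address this difficulty with a convex relaxation from online nonstochastic control. For $N$ episodes of $T$ steps with quadratic losses, they obtain meta-regret $\tilde O(\sqrt{NT})$. Their benchmark optimizers are driven by *pseudo-gradients*, which depend on the learner's trajectory. The benchmark cost is therefore different from what these optimizers would have paid on their own.

We study the unrelaxed cost, and show that for long episodes it can be minimized directly.

### 1.1 The setting of meta-optimization.

There are $N$ episodes, each with steps $t=0,\dots,T-1$. Episode $i$ starts at a reset point $x_{0,i}\in\mathbb R^d$ and has the objective

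$$f_i(x)=f_i^*+\tfrac12(x-x_i^*)^\top H_i(x-x_i^*),\qquad H_i\succ0 .$$

An adversary chooses the objectives and reset points, normalized so that $f_i(x_{0,i})-f_i^*\le1$. The Hessians need not commute. The learner pays $f_i(x_{t,i})$ at each step. This is the protocol of [3] with one objective per episode. Their theorem also allows the objective to change within an episode, which ours does not.

The optimizers we consider are the heavy-ball methods [13],

$$x_{t+1}=x_t+m(x_t-x_{t-1})-P\nabla f(x_t),\qquad x_{-1}=x_0, \tag{1}$$

with momentum $m\in[0,1)$ and a symmetric preconditioner $P$. Fix a linear space $\mathcal S$ of symmetric matrices, such as the multiples of the identity, the diagonal matrices, or all symmetric matrices.

For $\gamma\in(0,\frac12]$, call $(P,m)$ *$\gamma$-stable* for $f$ if the linear iteration (1) has spectral radius at most $1-\gamma$. The benchmark class $\Pi_\gamma$ consists of all pairs with $P\in\mathcal S$ that are $\gamma$-stable for $f_1,\dots,f_N$. This class is known only in hindsight, and we assume it is nonempty. Define

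$$\mathrm{MetaRegret}=\sum_{i=1}^N\sum_{t<T}f_i(x_{t,i})-\inf_{(P,m)\in\Pi_\gamma}\sum_{i=1}^N\sum_{t<T}f_i\big(x^{P,m}_{t,i}\big),$$

where $x_{t,i}^{P,m}$ follows (1) from $x_{0,i}$ using its own gradients.

### 1.2 Our contributions.

The useful coordinates are

$$Q=\frac{P}{1-m},\qquad \tau=\frac{1+m}{1-m}. \tag{2}$$

> **Theorem 1 (Informal).** The total suboptimality $\sum_{t\ge0}(f(x_t)-f^*)$ of (1) on a quadratic is jointly convex in $(Q,\tau)$ over the whole stability region.
>
> **Theorem 2 (Informal).** Fix $\gamma$ and let $T\ge\gamma^{-1}\log N$. An efficient algorithm achieves $\mathrm{MetaRegret}=O(d\log(2+N/d))$. For diagonal or full preconditioners and $N\ge d$, no algorithm that operates by tuning $(P,m)$ has a better rate.

The regret bound does not depend on $T$ or on the condition numbers of the objectives. The algorithm evaluates $T+2$ gradients per episode, and $d$ more once at the start. It does not differentiate through its trajectory.

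Convexity alone does not give Theorem 2. The learner sees only finite runs, and its parameters may be unstable for the next objective. Our main tool is an exact identity (Theorem 4) that compares an arbitrary finite run with the infinite run of any stable optimizer.

The convexity depends on how the iterates are charged. For gradient descent, a weighted sum of suboptimalities is convex in $P$ on all quadratics exactly when the weights are a mixture of geometric sequences (Theorem 7). Thus one step is convex and infinitely many steps are convex, while every horizon in between is nonconvex.

### 1.3 Related work.

**Tuning for the cost of a whole run.** Besides [3], Gupta and Roughgarden [7] bound the sample complexity of choosing a step size. Wang et al. [15] show that the final loss on a quadratic is convex in a scalar step size, and analyze meta-gradient descent for it. Khodak et al. [11] tune one relaxation parameter over a sequence of linear systems. They obtain regret $\tilde O(N^{2/3})$ in the iteration count, either against an upper bound or for random right-hand sides. Khodak, Balcan and Talwalkar [10] learn matrix step sizes that minimize an upper bound on regret. We know of no earlier efficient algorithm with sublinear regret against the actual cumulative cost of the best matrix preconditioner on adversarial quadratics.

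**One-step surrogates.** Hypergradient descent [1], online scaling [5, 18] and greedy learning to optimize [4] use the progress of a single step, which is convex in the preconditioner. Online quasi-Newton methods [9] also learn from a one-step loss. These approaches yield convergence rates, but the minimizer of a short-horizon objective can be far from that of a long-horizon one [16].

**Quadratic costs of linear iterations.** The closest precedent for Theorem 1 is in distributed averaging. Xiao, Boyd and Kim [17] show that the steady-state error of a noisy consensus iteration is convex in its symmetric weight matrix $W$, by splitting $(I-W^2)^{-1}$ into partial fractions. For $m=0$, Theorem 1 is essentially their observation. Formulas for the noise amplification of momentum methods with scalar step sizes appear in [12]. Our additions are the joint convexity with momentum, the identity for finite and unstable runs, the regret bounds, and the characterization.

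### 1.4 Organization.

Section 2 analyzes a single episode. Section 3 states the algorithm and the regret bounds, and Section 4 treats weighted costs. Section 5 proves the regret bounds.

## 2. The dynamics of one episode.

Fix $f$ and $x_0$, and write $e_t=x_t-x^*$, $v=e_0$ and $g_t=\nabla f(x_t)=He_t$. We identify an optimizer with $\theta=(Q,\tau)$ through (2), and set

$$R=2\tau H^{-1}-Q,\qquad J_n(\theta)=\sum_{t<n}\big(f(x_t)-f^*\big).$$

Primed symbols refer to a second optimizer $\theta'$. We use $\|y\|_A^2=y^\top Ay$ and $\langle(A,\alpha),(Q,\tau)\rangle=\operatorname{tr}(AQ)+\alpha\tau$. Dividing (1) by $1-m$ gives

$$\tfrac{\tau+1}{2}e_{t+1}-\tau e_t+\tfrac{\tau-1}{2}e_{t-1}=-Qg_t. \tag{3}$$

### Stability.

Call $\theta$ *stable* if the spectral radius of (1) is less than one.

**Lemma 3.** *The optimizer $\theta$ is stable if and only if $Q\succ0$ and $R\succ0$. If it is $\gamma$-stable, then*

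$$\tau\le\frac1\gamma,\qquad \frac\gamma2H^{-1}\preceq Q,R\preceq\frac2\gamma H^{-1},\qquad J_\infty(\theta)-J_T(\theta)\le \frac{8e^{-\gamma T}}{\gamma^{3}}\big(f(x_0)-f^*\big).$$

*Proof.* Express $H^{1/2}e_t$ in an orthonormal eigenbasis of $H^{1/2}PH^{1/2}$. A coordinate with eigenvalue $\lambda$ has characteristic polynomial

$$\chi(z)=z^2-(1+m-\lambda)z+m.$$

Since $0\le m<1$, its roots $z_1,z_2$ lie in the open unit disc exactly when $\chi(1)=\lambda$ and $\chi(-1)=2+2m-\lambda$ are positive. The corresponding eigenvalues of $QH$ and $RH$ are $\chi(\pm1)/(1-m)$. This proves the first claim.

Suppose $|z_1|,|z_2|\le\rho=1-\gamma$. Then $m=z_1z_2\le\rho^2$, so $\tau\le1/\gamma$. Moreover,

$$\frac{1-m}{\chi(\pm1)}=\frac1{1\mp z_1}+\frac1{1\mp z_2}-1\le\frac2\gamma .$$

This gives the lower bounds on $Q$ and $R$. The upper bounds follow from $Q+R=2\tau H^{-1}$.

At time $t$, the coordinate equals its initial value times $h_t-mh_{t-1}$, where $h_t=\sum_{k=0}^tz_1^kz_2^{t-k}$ and $h_{-1}=0$. This factor has modulus at most $(2t+1)\rho^t$, and

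$$\sum_{t\ge T}(2t+1)^2\rho^{2t}\le\rho^T\sum_{t\ge0}(2t+1)^2\rho^t=\rho^T\,\frac{1+6\rho+\rho^2}{\gamma^3}\le\frac{8e^{-\gamma T}}{\gamma^3}.\qquad\square$$

### Cost functions.

We summarize the first $n$ steps of a run by

$$s_n=\sum_{t<n}g_t,\qquad a_n=\sum_{t<n}(-1)^tg_t,$$

and define

$$G_n=\Big(\tfrac14\big(a_na_n^\top-s_ns_n^\top\big),\ \ \tfrac12a_n^\top\big(v-H^{-1}a_n\big)\Big). \tag{4}$$

The learner can compute $G_n$ without knowing $H$ or $x^*$. Let $b_n=\sum_{t<n}(-1)^t(x_t-x_0)$. Then $H^{-1}a_n$ equals $b_n$ for even $n$ and $b_n+v$ for odd $n$. The second component of $G_n$ is therefore $\frac12(g_0-a_n)^\top b_n$ or $-\frac12a_n^\top b_n$, respectively.

**Theorem 4.** *The stable optimizers form a convex set, on which*

$$J_\infty(\theta)=\tfrac14v^\top Q^{-1}v+\tfrac14\tau^2\,v^\top R^{-1}v \tag{5}$$

*is a convex function. Further, let $\theta$ be any optimizer, stable or not, and let $s_n,a_n,G_n$ come from its run. For every $n$ and every stable $\theta'$,*

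$$J_\infty(\theta')=J_n(\theta)+\langle G_n,\theta'-\theta\rangle+D_n, \tag{6}$$

*where*

$$D_n=\tfrac14\|s_n-s'\|_{Q'}^2+\tfrac14\|a_n-a'\|_{R'}^2,\qquad s'=Q'^{-1}v,\qquad a'=\tau'R'^{-1}v .$$

*Proof.* For vectors $s,a$, consider the following affine function of $\theta$:

$$M_{s,a}(\theta)=\tfrac14\big(2s^\top v-s^\top Qs+2\tau a^\top v-a^\top Ra\big).$$

The gradient of $M_{s_n,a_n}$ is $G_n$. We first show that

$$M_{s_n,a_n}(\theta)=J_n(\theta). \tag{7}$$

Let

$$u_t=\tfrac{\tau+1}2e_t-\tfrac{\tau-1}2e_{t-1},\qquad w_t=\tfrac{\tau+1}2e_t+\tfrac{\tau-1}2e_{t-1}.$$

The first is the usual auxiliary sequence for the heavy-ball method [6]. By (3), $u_{t+1}-u_t=-Qg_t$ and $w_{t+1}+w_t=Rg_t$. Since $u_0=v$ and $w_0=\tau v$, telescoping gives

$$Qs_t=v-u_t,\qquad Ra_t=\tau v-(-1)^tw_t. \tag{8}$$

Using the symmetry of $Q$ and $R$, and then (8),

$$\begin{aligned}
4M_{s_{t+1},a_{t+1}}(\theta)-4M_{s_t,a_t}(\theta)
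&=g_t^\top(2v-Qs_t-Qs_{t+1})+(-1)^tg_t^\top(2\tau v-Ra_t-Ra_{t+1})\\
&=g_t^\top\big((u_t+w_t)+(u_{t+1}-w_{t+1})\big)\\
&=g_t^\top\big((\tau+1)e_t-(\tau-1)e_t\big)\\
&=4\big(f(x_t)-f^*\big).
\end{aligned}$$

Summing over $t<n$ proves (7).

Now apply (7) and (8) to the run of $\theta'$. Its errors tend to zero, so its two gradient sums tend to $s'$ and $a'$. Hence $J_\infty(\theta')=M_{s',a'}(\theta')$, which is (5). Completing the squares gives, for all $s,a$,

$$J_\infty(\theta')=M_{s,a}(\theta')+\tfrac14\|s-s'\|^2_{Q'}+\tfrac14\|a-a'\|^2_{R'}.$$

So $J_\infty=\max_{s,a}M_{s,a}$ is a maximum of affine functions on the stable set, and this set is convex by Lemma 3. Taking $(s,a)=(s_n,a_n)$ and using (7) gives (6). $\square$

The map (2) does not depend on $f$, so the sum of these costs over any collection of episodes is also convex. In particular, each of its local minima in $(P,m)$ is global.

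Both the coordinates and the symmetry matter. For $d=H=v=1$, the term $(1-m)/(4P)$ in (5) makes the Hessian in $(P,m)$ indefinite as $P\to0$. For $H=I$ and $m=0$, the choice $I-P=\left(\begin{smallmatrix}0&4\\0&0\end{smallmatrix}\right)$ and its transpose both converge in two steps, while their average is unstable.

## 3. Algorithm and main theorem statements.

The algorithm runs (1) with its current parameters and passes $G_n$ to a variant of the Online Newton Step [8]. If the gradient sums become too large, it updates the parameters early and restarts from the reset point. It pays for every step of such an aborted run. Let

$$\Theta=\Big\{(Q,\tau):Q\in\mathcal S,\ 0\preceq Q\preceq\tfrac2\gamma I,\ 1\le\tau\le\tfrac1\gamma\Big\},\qquad \|(Q,\tau)\|_{\Sigma,\sigma}^2=\operatorname{tr}(Q\Sigma Q)+\sigma\tau^2 .$$

**Algorithm 1: Meta-optimization from gradient sums.**

1. Input: $\gamma$, $\mathcal S$, threshold $B$, step size $\eta$.
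2. Spend the first step of episode 1 at its reset point. Recover $H_1$ from $d$ further gradients, and change coordinates so that $H_1=I$, transforming $\mathcal S$ accordingly.
3. Initialize any $\theta\in\Theta$, and set $\Sigma=I$, $\sigma=1$.
4. In each episode, repeat the following while steps remain.
   - Play (1) with parameters $\theta$ from the reset point. Stop after $n$ steps, as soon as $\|s_n\|+\|a_n\|>B\|g_0\|$ or the episode ends.
   - If the threshold was exceeded, call the run *aborted* and set $\mathcal T=\{n\}$.
   - Otherwise, call it *complete*. Simulate two further steps without playing them, and set $\mathcal T=\{n,n+1,n+2\}$.
   - Let $G$ be the average of $G_t$ over $t\in\mathcal T$. Update, in this order,

$$\Sigma\leftarrow\Sigma+\sum_{t\in\mathcal T}\big(s_ts_t^\top+a_ta_t^\top\big),\qquad\sigma\leftarrow\sigma+\|g_0\|^2,$$

$$\theta\leftarrow\arg\min_{\vartheta\in\Theta}\ \langle G,\vartheta\rangle+\frac1{2\eta}\|\vartheta-\theta\|^2_{\Sigma,\sigma}.$$

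Maintaining $s_n,a_n,b_n$ takes $O(d)$ operations per step. Each run ends with one convex quadratic minimization over $\Theta$.

**Theorem 5.** *There are absolute constants $C,c$, and choices of $B,\eta$ depending only on $\gamma$, such that for all $d,N,T$ Algorithm 1 satisfies*

$$\mathrm{MetaRegret}\le C\gamma^{-c}\,d\log\Big(2+\frac Nd\Big)+\frac{8Ne^{-\gamma T}}{\gamma^3}.$$

The last term is at most $8\gamma^{-3}$ once $T\ge\gamma^{-1}\log N$. The analysis in [3] also requires episodes of logarithmic length. We have not optimized $c$.

A *tuner* is a possibly randomized algorithm that fills each episode with one or more runs of (1), each starting at the reset point. It chooses the parameters of the first run before learning anything about the new objective. It may see the entire objective after the first step. Algorithm 1 is a tuner.

**Theorem 6.** *Suppose $\mathcal S$ contains the diagonal matrices. There is an absolute constant $c'>0$ such that for all $d,N$, all $T\ge3$ and all $\gamma\le\frac12$, some distribution over sequences of objectives forces every tuner to have*

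$$\mathbb E[\mathrm{MetaRegret}]\ge c'\,d\log\Big(1+\frac N{2d}\Big).$$

We make no lower bound claim for methods that are not tuners, such as conjugate gradients.

## 4. Meta-optimization with weighted costs.

Take $m=0$. For a bounded nonnegative sequence $(\omega_t)$, define $J^\omega(P)=\sum_{t\ge0}\omega_t(f(x_t)-f^*)$.

**Theorem 7.** *The cost $J^\omega$ is convex on $\{0\prec P\prec2H^{-1}\}$ for every dimension, quadratic $f$ and starting point if and only if there is a finite nonnegative measure $\nu$ on $[0,1]$ with*

$$\omega_t=\int\rho^{\,t-1}\,d\nu(\rho)\qquad\text{for all }t\ge1.$$

*Proof.* Let $A=I-H^{1/2}PH^{1/2}$ and $y=H^{1/2}v$. Then

$$J^\omega=\tfrac12y^\top\varphi(A)y,\qquad \varphi(r)=\sum_{t\ge0}\omega_tr^{2t}.$$

Here $A$ ranges over all symmetric matrices with spectrum in $(-1,1)$. So the stated convexity is equivalent to operator convexity of $\varphi$ on $(-1,1)$. Real symmetric matrices suffice for this, since Hermitian matrices embed in them.

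Every operator convex function on $(-1,1)$ has the form

$$\varphi(r)=\varphi(0)+\varphi'(0)r+\int_{-1}^1\frac{r^2}{1-\lambda r}\,d\mu(\lambda)$$

for a finite nonnegative measure $\mu$ [2, Theorem V.4.6]. Comparing coefficients gives $\omega_t=\int\lambda^{2t-2}d\mu$ for $t\ge1$. Take $\nu$ to be the image of $\mu$ under $\lambda\mapsto\lambda^2$.

Conversely, given $\nu$,

$$\varphi(r)=\omega_0+\frac12\int\Big(\frac{r^2}{1-\sqrt\rho\,r}+\frac{r^2}{1+\sqrt\rho\,r}\Big)d\nu(\rho).$$

For $|\lambda|\le1$, the quantity

$$y^\top A(I-\lambda A)^{-1}Ay=\max_z\big\{2z^\top Ay-z^\top(I-\lambda A)z\big\}$$

is convex in $A$. Integrating proves the claim. $\square$

The point mass at $\rho=0$ gives the one-step hypergradient loss, and the point mass at $\rho=1$ gives $J_\infty$. If $\omega_t=0$ for some $t\ge2$, then $\nu$ must be concentrated at zero. Hence $J_T$ is nonconvex in general for every finite $T\ge3$, and so is the final loss after two or more updates.

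**Remark.** Convexity in $P$ also holds for the delayed dynamics of [3] without weight decay, namely $x_{t+1}=x_t-P\nabla f(x_{t-1})$ with $x_1=x_0$. The variance formula for a second-order autoregression gives the total cost $\frac12y^\top q(H^{1/2}PH^{1/2})y$, where

$$q(\lambda)=\frac{1+\lambda}{\lambda(1-\lambda)(2+\lambda)}=\frac1{2\lambda}+\frac2{3(1-\lambda)}+\frac1{6(2+\lambda)}.$$

Each term is operator convex on the stability interval $(0,1)$.

## 5. Proof of main theorems.

### 5.1 Proof of Theorem 5.

There are two points to establish beyond convexity. For a complete run, the remainders $D_t$ in (6) must supply enough curvature for logarithmic regret. For an aborted run, the progress of the online update must pay for the wasted steps.

Fix $\theta'\in\Pi_\gamma$. The change of coordinates in line 2 preserves costs, stability and the symmetry of preconditioners. Applying Lemma 3 to episodes $1$ and $i$ gives

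$$\theta'\in\Theta,\qquad \frac{\gamma^2}4I\preceq H_i\preceq\frac4{\gamma^2}I .$$

Write $X\lesssim Y$ if $X\le C\gamma^{-c}Y$ for absolute constants $C,c$. In every episode, the operator norms of $H,Q',R'$ and their inverses are $\lesssim1$. So are $\|Q\|$, $\|R\|$ and $\tau$ for every $\theta\in\Theta$. Also $\|v\|\lesssim\|g_0\|\lesssim\|v\|\lesssim1$.

For a run and a pair $\Delta=(\Delta_Q,\Delta_\tau)$, let

$$|\Delta|^2=\sum_{t\in\mathcal T}\big(\|\Delta_Qs_t\|^2+\|\Delta_Qa_t\|^2\big)+\Delta_\tau^2\|g_0\|^2 .$$

This is the amount by which the run increases $\|\Delta\|^2_{\Sigma,\sigma}$. The following lemma is proved in Sections 5.1.1 and 5.1.2.

**Lemma 8.** *There are $B,K\ge1$, depending only on $\gamma$ and satisfying $B,K\lesssim1$, such that every run of length $n$ with parameters $\theta\in\Theta$ satisfies*

$$\langle G,\theta-\theta'\rangle-\frac{|\theta-\theta'|^2}K\ \ge\ \begin{cases}J_n(\theta)+\|g_0\|^2&\text{if it is aborted,}\\ J_n(\theta)-J_\infty(\theta')&\text{if it is complete.}\end{cases}$$

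*Proof of Theorem 5.* Set $\eta=K/2$ and number the runs by $j$. Run $j$ uses $\theta_j$ and produces $G^{(j)},\Sigma_j,\sigma_j$. Let $\|\cdot\|_j=\|\cdot\|_{\Sigma_j,\sigma_j}$, with dual norm $\|\cdot\|_{j,*}$. The optimality condition of the update gives the standard inequality

$$\langle G^{(j)},\theta_j-\theta'\rangle\le\frac{\|\theta_j-\theta'\|_j^2-\|\theta_{j+1}-\theta'\|_j^2}{K}+\frac K4\|G^{(j)}\|_{j,*}^2 .$$

Subtracting $|\theta_j-\theta'|^2/K$ replaces $\|\theta_j-\theta'\|_j^2$ by $\|\theta_j-\theta'\|_{j-1}^2$, so the first term telescopes.

Let $W$ be the learner's total suboptimality minus $\sum_iJ_{\infty,i}(\theta')$, where $i$ indicates the episode. Let $Z$ be the sum of $\|g_0\|^2$ over aborted runs. Each episode has at most one complete run, and line 2 costs at most $1$. By Lemma 8,

$$W+Z\le1+\frac{\|\theta_1-\theta'\|_0^2}K+\frac K4\sum_j\|G^{(j)}\|^2_{j,*}. \tag{9}$$

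The middle term is $\lesssim d$. For the last term, use

$$|s^\top\Delta_Qs|\le\|s\|\,\|\Delta_Q\Sigma_j^{1/2}\|_F\,\|s\|_{\Sigma_j^{-1}}.$$

By (10) below, the vectors $s_t,a_t$ have norm $\lesssim\|g_0\|\lesssim1$, and the second component of $G^{(j)}$ has absolute value $\lesssim\|g_0\|$. Therefore

$$\|G^{(j)}\|_{j,*}^2\lesssim\operatorname{tr}\big(\Sigma_j^{-1}(\Sigma_j-\Sigma_{j-1})\big)+\frac{\sigma_j-\sigma_{j-1}}{\sigma_j}\le\log\frac{\sigma_j\det\Sigma_j}{\sigma_{j-1}\det\Sigma_{j-1}},$$

where the last step is the concavity of $\log\det$.

At the end, $\operatorname{tr}\Sigma+\sigma-(d+1)\lesssim N+Z$. By the AM–GM inequality, (9) becomes

$$W+Z\le K'd\log\Big(2+\frac{N+Z}d\Big)\le K'd\log\Big(2+\frac Nd\Big)+K'\sqrt{dZ}$$

for some $K'\lesssim1$, using $\log(1+x)\le\sqrt x$. Since $K'\sqrt{dZ}\le Z+K'^2d/4$, we get $W\lesssim d\log(2+N/d)$.

By Lemma 3, replacing $J_\infty(\theta')$ with $J_T(\theta')$ in all episodes costs at most $8N\gamma^{-3}e^{-\gamma T}$. $\square$

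#### 5.1.1 Bounding the aborted runs.

For any $s,a$, put $\xi=\|s\|+\|a\|$. The bounds on $Q'$, $R'$ and $\tau'$ give

$$M_{s,a}(\theta')\le K_1\|g_0\|\xi-\xi^2/K_1$$

for some $1\le K_1\lesssim1$ depending only on $\gamma$. Set $B=2K_1^2$. Then $\xi>B\|g_0\|$ implies $M_{s,a}(\theta')\le-2\|g_0\|^2$.

Next, every run of length $n$, whether aborted or complete, satisfies

$$\|s_t\|,\|a_t\|\lesssim\|g_0\|\qquad\text{for all }t\le n+2. \tag{10}$$

For $t\le n-1$ this is the stopping rule. Taking differences gives $\|e_t\|\lesssim\|g_0\|$ for $-1\le t\le\max(n-2,0)$. One step of (1) multiplies $\max(\|e_t\|,\|e_{t-1}\|)$ by at most $3+\|PH\|\lesssim1$. At most three further steps reach $e_{n+1}$, which proves (10).

For an aborted run, (7) and the choice of $B$ give

$$J_n(\theta)+\langle G_n,\theta'-\theta\rangle=M_{s_n,a_n}(\theta')\le-2\|g_0\|^2 .$$

By (10), $|\theta-\theta'|^2\lesssim\|g_0\|^2$. This proves the first case of Lemma 8 for a sufficiently large $K\lesssim1$.

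#### 5.1.2 Bounding the complete runs.

Let $\Delta=\theta'-\theta$ and $\varepsilon^2=\frac13(D_n+D_{n+1}+D_{n+2})$. Averaging (6) over $t\in\mathcal T$ and using $J_t\ge J_n$, we get

$$J_n(\theta)-J_\infty(\theta')\le\langle G,\theta-\theta'\rangle-\varepsilon^2 .$$

It suffices to show that $|\Delta|\lesssim\varepsilon$. We may assume $v\ne0$.

By the definition of $D_t$,

$$\|s_t-s'\|,\ \|a_t-a'\|\lesssim\varepsilon\qquad(t\in\mathcal T). \tag{11}$$

Hence $g_n=s_{n+1}-s_n$ and $g_{n+1}=s_{n+2}-s_{n+1}$ have norm $\lesssim\varepsilon$. This is the purpose of the two simulated steps. The same bound follows for $e_n$ and $e_{n+1}$, and thus for $u_{n+1}$ and $w_{n+1}$. Combining (8) at time $n+1$ with (11) gives

$$\|Qs'-v\|\lesssim\varepsilon,\qquad\|Ra'-\tau v\|\lesssim\varepsilon .$$

Let $y=2H^{-1}a'-v$. By the definitions of $s'$ and $a'$, we have $Q's'=v$ and $Q'a'=\tau'y$. Also $Ra'-\tau v=\tau y-Qa'$. The last two bounds therefore read

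$$\|\Delta_Qs'\|\lesssim\varepsilon,\qquad\|\Delta_Qa'-\Delta_\tau y\|\lesssim\varepsilon. \tag{12}$$

It remains to rule out cancellation between $\Delta_Q$ and $\Delta_\tau$ in the second bound. Take its inner product with $s'$. The vectors $s',a',y$ have norm $\lesssim\|v\|$, so the symmetry of $\Delta_Q$ gives

$$|s'^\top\Delta_Qa'|=|a'^\top\Delta_Qs'|\lesssim\varepsilon\|v\|.$$

On the other hand,

$$s'^\top y=\frac{s'^\top Q'a'}{\tau'}=v^\top R'^{-1}v\gtrsim\|v\|^2 .$$

It follows that $|\Delta_\tau|\,\|v\|\lesssim\varepsilon$, and then $\|\Delta_Qa'\|\lesssim\varepsilon$ by (12). Finally, (11) and $\|\Delta_Q\|\lesssim1$ allow us to replace $s',a'$ by $s_t,a_t$. Thus $|\Delta|\lesssim\varepsilon$, which completes the proof of Lemma 8. $\square$

### 5.2 Proof of Theorem 6.

We reduce to estimating $d$ Bernoulli parameters, following the Bayesian approach to lower bounds for square loss [14]. For a scalar $\lambda$, let

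$$\phi(\lambda,m)=\sum_{t<T}y_t^2,\qquad y_{-1}=y_0=1,\qquad y_{t+1}=(1+m-\lambda)y_t-my_{t-1}.$$

**Lemma 9.** *Let $T\ge3$ and $r=1-\lambda$. For all real $\lambda$ and $m\in[0,1)$, we have $\phi\ge1+(r^2+m^2)/17$. There is an absolute constant $\epsilon_0\in(0,\frac1{20}]$ such that, whenever $|r|,m\le\epsilon_0$, the recurrence has spectral radius at most $\frac12$ and*

$$\phi\le1+2(r^2+m^2),\qquad|\partial_\lambda\phi|\le1,\qquad1\le\partial^2_\lambda\phi\le3 .$$

*Proof.* We have $y_1=r$ and $y_2=r^2-m(1-r)$. If $|r|\ge m/4$, the term $y_1^2$ gives the lower bound. Otherwise $|y_2|\ge m/2$, and $y_1^2+y_2^2$ gives it.

For complex $|r|,|m|\le\frac1{10}$, the characteristic roots have modulus at most $\frac12$, and $|y_t|\le2^{-t}$ by induction. So $|\phi|\le\frac43$ there. Cauchy's estimates bound the third derivatives of $\phi$ on $|r|,|m|\le\frac1{20}$, uniformly in $T$. The second-order Taylor polynomial at $r=m=0$ is $1+r^2+m^2$, and the remaining claims follow. $\square$

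*Proof of Theorem 6.* Set $\epsilon_1=\epsilon_0/100$, $\epsilon=\epsilon_1/10$ and $h_\pm=1\pm\epsilon$. Draw $\pi_1,\dots,\pi_d$ independently and uniformly from $[0,1]$. In each episode, draw $j\in[d]$ uniformly. Set $h=h_+$ with probability $\pi_j$, and $h=h_-$ otherwise. The reset point is $0$ and the objective is

$$f(x)=\frac h2\Big\|x-\sqrt{2/h}\;\mathbf 1_j\Big\|^2,$$

where $\mathbf 1_j$ is the $j$-th basis vector. Note that $f(0)=1$. Define

$$\psi_\pi(p,m)=\pi\min\{2,\phi(h_+p,m)\}+(1-\pi)\min\{2,\phi(h_-p,m)\}.$$

**The benchmark.** Let $U=[1-\epsilon_0/2,\,1+\epsilon_0/2]$. For $p\in U$ and $m\le\epsilon_1$, the local part of Lemma 9 applies at $\lambda=h_\pm p$, and the truncation at $2$ is inactive. So every diagonal $P$ with entries in $U$, together with any $m\le\epsilon_1$, belongs to $\Pi_\gamma$. Given $\pi_1,\dots,\pi_d$, the best of these optimizers has expected cost per episode

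$$L^*=\min_{0\le m\le\epsilon_1}\frac1d\sum_j\psi^*_{\pi_j}(m),\qquad\psi_\pi^*(m)=\min_{p\in U}\psi_\pi(p,m).$$

The expected benchmark cost is therefore at most $N\,\mathbb EL^*$.

**The tuner.** Condition on the earlier episodes and on the tuner's randomness. This fixes the parameters $(P,m)$ of the first run. Let $V_j$ be the posterior variance of $\pi_j$, and let $\nu_j$ be the spectral probability measure of $P$ at $\mathbf 1_j$.

Without a restart, the episode costs $\int\phi(hp,m)\,d\nu_j(p)$. With a restart, the reset point is played twice and the episode costs at least $2$. Given $\pi_1,\dots,\pi_d$, the expected cost is thus at least

$$\frac1d\sum_j\int\psi_{\pi_j}(p,m)\,d\nu_j(p). \tag{13}$$

We claim that, in posterior expectation, (13) exceeds $L^*$ by at least an absolute constant times $\frac1d\sum_jV_j$.

If $m>\epsilon_1$, then (13) is at least $1+\epsilon_1^2/17$, while $L^*\le1+2\epsilon^2$. The gap is at least $\epsilon^2$, which suffices because $V_j\le1$.

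Now suppose $m\le\epsilon_1$. It is enough to bound the posterior mean of $\psi_{\pi_j}(p,m)-\psi_{\pi_j}^*(m)$ for each $j$ and $p$.

- If $|p-1|>\epsilon_0/4$, then $|1-h_\pm p|\ge\epsilon_0/5$. Hence $\psi_\pi(p,m)\ge1+\epsilon_0^2/425$, while $\psi_\pi(1,m)\le1+2(\epsilon^2+\epsilon_1^2)$. The gap is again at least $\epsilon^2$.

- If $|p-1|\le\epsilon_0/4$, let $\ell(\pi)=\partial_p\psi_\pi(p,m)$. By Lemma 9, a gradient step with a small absolute step size stays in $U$ and decreases $\psi_\pi$ by at least $c_0\ell(\pi)^2$, for an absolute $c_0>0$.

In the second case, $\ell$ is affine in $\pi$, and

$$\frac{\ell(1)}{h_+}-\frac{\ell(0)}{h_-}=\partial_\lambda\phi(h_+p,m)-\partial_\lambda\phi(h_-p,m)\ge2\epsilon p .$$

So $\max(|\ell(0)|,|\ell(1)|)\ge\epsilon/2$. Write $\ell(\pi)=\alpha+\beta(\pi-\bar\pi_j)$, where $\bar\pi_j$ is the posterior mean. Then $|\alpha|+|\beta|\ge\epsilon/2$, and

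$$\mathbb E\,\ell(\pi_j)^2=\alpha^2+\beta^2V_j\ge\epsilon^2V_j/8.$$

This proves the claim.

**Summing over episodes.** Under the uniform prior, the expected posterior variance after $k$ Bernoulli observations is $1/(6(k+2))$. Before episode $i$, the number of observations of coordinate $j$ is independent of $\pi_j$ and has mean $(i-1)/d$. By Jensen's inequality, the expected meta-regret is at least an absolute constant times

$$\sum_{i=1}^N\frac d{6(i-1+2d)}\ge\frac d6\log\Big(1+\frac N{2d}\Big).\qquad\square$$

## 6. Conclusion.

With one quadratic per episode, the long-run cost of the heavy-ball method is convex in suitable coordinates, and any finite run gives a global lower bound on it. The best stable preconditioner and momentum can therefore be matched with logarithmic meta-regret, measured on their own trajectories.

We have not determined the optimal dependence on $\gamma$, or the complexity of tuning when episodes are much shorter than $\gamma^{-1}\log N$. It would also be interesting to know whether (6) has an approximate form for stochastic gradients or for nonquadratic objectives.
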